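\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\bf\large RESPONDENT DRIVEN SAMPLING AND\\ EDGE EXCHANGEABILITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

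\begin{abstract}
Athreya and R\"ollin build a sparse graph by clumping a chain of $N$ referrals into $n$ bins. We ask whether this graph can be told apart from a graph made of $N$ exchangeable edges. For a positive H\"older graphon, the total variation distance to the nearest such model drops from one to zero when $N$ passes an explicit multiple of $n^{3/2}\sqrt{\log n}$, and we find the profile of this cutoff. The only obstruction is the parity of the degrees. The proofs rest on splicing closed walks into a Markov chain and on Fourier analysis on the hypercube.
\end{abstract}

\section{Introduction}

\noindent In Respondent Driven Sampling (RDS), introduced by \citet{Heckathorn1997}, each participant of a survey is recruited by an earlier one. The social ties seen in the survey are therefore dependent: each starts where another has ended.

Graph limits for such samples were first studied by \citet{Athreya2016}. In a second article, \citet{Athreya2017} model the referrals by $N$ steps of a Markov chain governed by a graphon. They clump the participants into $n$ bins and join two bins if a referral has passed between them. For $N$ of order $n^{1+\alpha}$ with $0<\alpha<1$, they prove that the resulting graph $G_n$, suitably rescaled, converges to the graphon in the cut-metric. One step of their proof is a Poisson approximation for a single pair of bins. Neither this step nor the limit separates the chain from an independent sample of ties.

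For the constant graphon, $G_n$ is the trace of a random walk on the complete graph. Traces are known to share many properties with random graphs that have independent edges. \citet{Barber2013} prove quasirandomness, and \citet{Frieze2018} and \citet{Chen2026} prove Hamiltonicity. \citet{Krivelevich2017} find thresholds for small subgraphs, and vertices of odd degree already play a role in their result on trees. These works treat one property at a time. We know of no earlier total variation approximation of the whole trace by a graph with conditionally independent edges.

This article asks whether the clumped graph retains any evidence of having come from a chain. We compare it with all graphs formed by $N$ pairs of bins drawn independently from a common, possibly random, distribution. The answer changes in the middle of the range of Athreya and R\"ollin. If $\alpha\leq 1/2$, a single test separates $G_n$ from all such graphs. If $\alpha>1/2$, then $G_n$ is asymptotically equal in total variation to an explicit one. We determine the distance throughout the transition. Behind this lies a description of the law of the sample that is valid for every $0<\alpha\leq1$: the unordered referrals behave like conditionally independent pairs, conditioned on one parity constraint per bin.

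The proof starts from a known principle. A reversible Markov path, together with an independent soup of loops, can be described through a Gaussian field \citep{Dynkin1984}. Given the occupation field, the edge crossings of the soup are Poisson variables conditioned on parity; see \citet{Werner2016}, \citet{Lawler2018} and \citet{Lupu2019}. Lemma~\ref{pairing} is a version of these identities with a fixed number of steps. We show that in our setting the loops can be absorbed into the path at a vanishing cost in total variation. We then study how erasing repeated edges hides the parities. This resembles random walk on the hypercube, and the profile has the shape found there by \citet{Diaconis1990}. A separate argument makes the lower bound uniform over all exchangeable models.

Section~\ref{prelim} introduces edge-exchangeable graphs. Section~\ref{model} contains the model and the main results, Theorems~\ref{mt1} and~\ref{mt2}, which are proved in Sections~\ref{pmt1} and~\ref{pmt2}. A final section discusses missing referrals and some open problems.

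\section{Edge-exchangeable graphs}\label{prelim}

\noindent We collect the definitions and tools that we need. For the general theory, see \citet{Crane2018}, \citet{Cai2016} and \citet{Janson2018}.

\paragraph{Pairs and graphs.} A \emph{pair} is an unordered pair $e=\{i,j\}$ of elements of $[n]=\{1,\dots,n\}$. It is \emph{diagonal} if $i=j$ and \emph{proper} otherwise. A sequence of pairs $e_1,\dots,e_N$ has \emph{counts} $K=(K_e)$, where $K_e=\#\{t:e_t=e\}$. Its \emph{graph} $G=G(K)$ is the simple graph on $[n]$ whose edges are the proper pairs with $K_e>0$. We write $|G|$ for the number of edges. For $A\subseteq[n]$, let $\partial A$ be the set of proper pairs with exactly one element in $A$, and let $\partial i=\partial\{i\}$.

\paragraph{Exchangeability.} Let $q$ be a random probability distribution on pairs, and given $q$, draw $e_1,\dots,e_N$ independently from $q$. By de Finetti's theorem, these are exactly the initial segments of infinite exchangeable sequences of pairs. Denote by $\mathfrak{X}_{n,N}$ the set of all laws of $G(K)$ obtained in this way. No restriction is placed on the law of $q$.

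\paragraph{Parities.} Let $\Sigma$ be the group of all $s\in\{-1,1\}^n$ with $\prod_i s_i=1$. For any vector $s$, put $s_A=\prod_{i\in A}s_i$. Let $\cA$ consist of all $A\subseteq[n]$ with $|A|<n/2$, together with one of each two complementary sets of size $n/2$. The functions $s\mapsto s_A$, $A\in\cA$, are the characters of $\Sigma$. They are orthonormal for the uniform average $\langle\cdot\rangle$ on $\Sigma$, and a random element $\xi$ of $\Sigma$ satisfies
\begin{equation}\label{fourier}
\IP[\xi=s]=2^{1-n}\sum_{A\in\cA}s_A\,\IE\xi_A .
\end{equation}
Define $\chi(e)\in\Sigma$ by letting $\chi_i(e)=-1$ exactly when $e\in\partial i$. Then $\chi_A(e)=-1$ exactly when $e\in\partial A$. Put $\chi(K)=\prod_e\chi(e)^{K_e}$ and $\chi(G)=\prod_{e\in G}\chi(e)$, so that $\chi_i(G)=(-1)^{\deg_G(i)}$.

\paragraph{Two inequalities.} Let $(M_t)$ be a martingale starting from $0$, with increments bounded by $R$ and predictable quadratic variation bounded by $v$. By \citet{Freedman1975},
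\begin{equation}\label{freedman}
\IP\bigl[\max\nolimits_t|M_t|\geq x\bigr]\leq 2\exp\bigl(-x^2/(2v+2Rx)\bigr).
\end{equation}
Next, let $f$ be a function of independent random variables, and let $f_t$ be any function of all but the $t$-th of them. The Efron--Stein inequality gives $\Var f\leq\sum_t\IE(f-f_t)^2$; see \citet[Theorem~3.1]{Boucheron2013}.

\section{Model and main results}\label{model}

\subsection{Two random graphs}

\noindent Let $\kappa:[0,1]^2\to(0,\infty)$ be a graphon, that is, a symmetric integrable function. Its scale plays no role, so we assume that it integrates to $1$.

\paragraph{The clumped graph.} The following construction is that of \citet{Athreya2017}. Let $X_0,\dots,X_N$ be the stationary Markov chain on $[0,1]$ for which $(X_t,X_{t+1})$ has density $\kappa$. Divide $[0,1]$ into consecutive intervals $J_1,\dots,J_n$ of length $1/n$, and define $B_t$ by $X_t\in J_{B_t}$. Let $K^X$ be the counts of the pairs $\{B_{t-1},B_t\}$, $1\leq t\leq N$. The clumped graph is $G_n=G(K^X)$. Our object of study is
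\[
\Delta_n=\inf_{\mathcal{M}\in\mathfrak{X}_{n,N}}\dtv\bigl(\law(G_n),\mathcal{M}\bigr).
\]

\paragraph{An exchangeable companion.} Every visit to a bin, apart from those at times $0$ and $N$, contributes two referrals to that bin. This makes degrees more variable than in an independent sample, and we reproduce the effect by random vertex weights. Put
\[
p_{ij}=\int_{J_i}\int_{J_j}\kappa(x,y)\,dy\,dx,\qquad
\pi_i=\sum_jp_{ij},\qquad u_i=\sqrt{\pi_i},\qquad S_{ij}=\frac{p_{ij}}{u_iu_j}.
\]
We define a probability measure $\IQ$ in three steps.
\begin{itemize}
\item Draw $w$ from $\{w\in(0,\infty)^n:\sum_iw_i^2=1\}$, with density proportional to $(u^\top w)^2(w^\top Sw)^N$ with respect to surface measure.
\item Given $w$, draw independent ordered pairs $(i_t,j_t)$, $1\leq t\leq N$, each equal to $(i,j)$ with probability $S_{ij}w_iw_j/(w^\top Sw)$. Let $e_t=\{i_t,j_t\}$, and let $K$ be the counts of $e_1,\dots,e_N$.
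\item Given $w$, and independently of the pairs, draw two independent vertices $a$ and $a'$, each equal to $i$ with probability $r_i=u_iw_i/(u^\top w)$. Let $e_0=\{a,a'\}$.
\end{itemize}
Let $G_n^*$ be the graph $G(K)$ under $\IQ$. Its law belongs to $\mathfrak{X}_{n,N}$. Let $D_i$ be the number of occurrences of $i$ in the list $a,a',i_1,j_1,\dots,i_N,j_N$, and define the parity event
\[
\cE=\{D_i\text{ is even for all }i\}=\{\chi(K)=\chi(e_0)\}.
\]

\subsection{Main results}

\noindent We work under the following assumptions.
\begin{description}
\item[\hskip2em Assumption (K).] The graphon $\kappa$ is strictly positive on $[0,1]^2$ and H\"older continuous with some exponent $\gamma\in(1/2,1]$.
\item[\hskip2em Assumption (N).] There is $\eps>0$ such that $N=N(n)$ satisfies $n^{1+\eps}\leq N\leq n^2/\eps$ for large $n$.
\end{description}
Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\eps$ and may change from line to line. The first theorem describes the sample before repeated edges are erased.

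\begin{theorem}\label{mt1}
Under Assumption (K), there is $C=C(\kappa)$ such that, for all $N\geq n\geq2$,
\[
\dtv\Bigl(\law(B_0,B_N,K^X),\ \IQ\bigl[(a,a',K)\in\cdot\mid\cE\bigr]\Bigr)
\leq C\Bigl(\sqrt{\frac nN}\,\log N+\frac{\sqrt N}{n^{2\gamma}}\Bigr).
\]
\end{theorem}

The bound tends to zero under Assumption (N). To state the second theorem, let $\Phi$ be the standard normal distribution function, and put
\[
h(x)=\int_0^1\kappa(x,y)^2dy,\qquad
\sigma_n^2=n\int_0^1\exp\Bigl(-\frac{8N^2}{n^3}h(x)\Bigr)dx .
\]

\begin{theorem}\label{mt2}
Under Assumptions (K) and (N), as $n\to\infty$,
\[
\Delta_n=2\Phi(\sigma_n/2)-1+o(1).
\]
Moreover, $\dtv(\law(G_n),\law(G_n^*))=\Delta_n+o(1)$.
\end{theorem}

Since $h$ is continuous and positive, the following is immediate.

\begin{corollary}
Assume (K) and (N), and let $N_*=n^{3/2}\sqrt{\log n/(8\min h)}$. Then $\Delta_n\to1$ if $\limsup N/N_*<1$, and $\Delta_n\to0$ if $\liminf N/N_*>1$. If $\kappa\equiv1$ and $8N^2/n^3-\log n\to s\in\mathbb{R}$, then $\Delta_n\to2\Phi(\frac12\mathrm{e}^{-s/2})-1$.
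\end{corollary}

The constant can be understood as follows. A proper pair $\{i,j\}$ is used $\mu_{ij}=2Np_{ij}$ times on average, and it is used twice with probability about $\mu_{ij}^2/2$. Erasing the second copy changes the parity at $i$. The degree of $i$ thus keeps a bias of about $\exp(-\sum_j\mu_{ij}^2)$ towards being even, and $\sigma_n^2$ is essentially the sum of the squared biases.

\section{Proof of Theorem~\ref{mt1}}\label{pmt1}

\noindent Let $Y$ be the stationary Markov chain on $[n]$ with transition matrix $P_{ij}=p_{ij}/\pi_i$. By Assumption (K), all of $\pi_i$, $P_{ij}$ and $S_{ij}$ lie between $c/n$ and $C/n$. Doeblin's coupling therefore gives $\rho=\rho(\kappa)\in(0,1)$ such that
\begin{equation}\label{mix}
|(P^\ell)_{ij}/\pi_j-1|\leq C\rho^\ell\qquad\text{for all }\ell\geq1 .
\end{equation}
In particular, $\tau_\ell:=\operatorname{tr}P^\ell=1+O(\rho^\ell)$. Also $\tau_\ell\geq c$, because $(P^\ell)_{ij}\geq c/n$.

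An \emph{open walk} of length $k\geq0$ is a copy of $(Y_0,\dots,Y_k)$. A \emph{closed walk} of length $\ell\geq1$ is a random sequence that equals $(z_0,\dots,z_\ell)$, where $z_\ell=z_0$, with probability $\tau_\ell^{-1}\prod_{t=1}^\ell P_{z_{t-1}z_t}$. The counts of a walk are those of its consecutive pairs.

We first replace $B$ by $Y$. We then decompose $\IQ[\,\cdot\mid\cE]$ into an open walk and a few closed walks, and finally we splice the closed walks into the open one. The first lemma is needed because $B$ is in general not a Markov chain.

\begin{lemma}\label{markov}
We have $\dtv(\law(B_0,\dots,B_N),\law(Y_0,\dots,Y_N))\leq C\sqrt N\,n^{-2\gamma}$.
\end{lemma}

\begin{proof}
Condition on $B_0,\dots,B_t$, with $B_t=i$. The density of $X_t$ on $J_i$ is proportional to a mixture of the functions $\kappa(x,\cdot)$, so it equals $n(1+O(n^{-\gamma}))$. The same holds if we condition on $B_t=i$ alone. The difference of these two densities has integral $0$ and $L_1$-norm $O(n^{-\gamma})$. The function $x\mapsto\IP[X_{t+1}\in J_j\mid X_t=x]$ varies by $O(n^{-1-\gamma})$ on $J_i$. Hence
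\[
\IP[B_{t+1}=j\mid B_0,\dots,B_t]=P_{ij}\bigl(1+O(n^{-2\gamma})\bigr).
\]
The relative entropy of this distribution with respect to $P_{i\cdot}$ is at most its chi-square divergence, which is $O(n^{-4\gamma})$. Since $B_0$ and $Y_0$ have the same law, the chain rule for relative entropy and Pinsker's inequality give the claim.
\end{proof}

The second lemma is an exact identity, based on Wick's pairing formula.

\begin{lemma}\label{pairing}
Let $\nu_1,\dots,\nu_N$ be independent Poisson variables with $\IE\nu_\ell=\tau_\ell/(2\ell)$, and condition them on $L:=\sum_\ell\ell\nu_\ell\leq N$. Given these, take an open walk of length $N-L$ and, for each $\ell$, take $\nu_\ell$ closed walks of length $\ell$, all independent. Then the two ends of the open walk and the total counts have the joint law $\IQ[(a,a',K)\in\cdot\mid\cE]$.
\end{lemma}

\begin{proof}
Under $\IQ$, the joint density of $w$ and the list $a,a',i_1,j_1,\dots,i_N,j_N$ is proportional to
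\begin{equation}\label{joint}
u_au_{a'}\prod_{t=1}^NS_{i_tj_t}\prod_{i=1}^nw_i^{D_i}.
\end{equation}
Since $\sum_iD_i=2N+2$ is fixed, the integral of the last product over $w$ is proportional to $\prod_i\Gamma((D_i+1)/2)$. On $\cE$, this is proportional to $\prod_i(D_i-1)!!$. That is the number of perfect matchings of the $2N+2$ positions of the list in which matched positions carry the same vertex. Off $\cE$ there is no such matching. We may thus sample from $\IQ[\,\cdot\mid\cE]$ by choosing a list together with a compatible matching, with weight $u_au_{a'}\prod_tS_{i_tj_t}$.

A matching links the $N$ ordered pairs into a string leading from the position of $a$ to that of $a'$, and a number of rings. Suppose that the string contains $k$ pairs, and that $\nu_\ell$ rings contain $\ell$ pairs. Fix a starting point and a direction on each ring. The matrix $S$ is symmetric, and
\[
u_{y_0}u_{y_k}\prod_{t=1}^kS_{y_{t-1}y_t}=\pi_{y_0}\prod_{t=1}^kP_{y_{t-1}y_t},
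\qquad
\prod_{t=1}^\ell S_{z_{t-1}z_t}=\prod_{t=1}^\ell P_{z_{t-1}z_t}\quad\text{if }z_\ell=z_0 .
\]
So the matching has total weight $\prod_\ell\tau_\ell^{\nu_\ell}$. Given the matching, the string carries an open walk and the rings carry closed walks, all independent.

To count matchings, order and orient the $N$ pairs, and cut the resulting row into a string and rings of the prescribed lengths. This shows that there are $2^NN!/\prod_\ell\bigl((2\ell)^{\nu_\ell}\nu_\ell!\bigr)$ matchings with given $(\nu_\ell)$. The probability of $(\nu_\ell)$ is therefore proportional to $\I[L\leq N]\prod_\ell(\tau_\ell/2\ell)^{\nu_\ell}/\nu_\ell!$.
\end{proof}

The third lemma shows that a long open walk can absorb a closed walk of any length.

\begin{lemma}\label{splice}
Take an open walk of length $k$ and an independent closed walk of length $\ell$. The joint law of the ends of the open walk and the total counts is within total variation distance $C\sqrt{n/(k+1)}$ of the joint law of the ends and the counts of an open walk of length $k+\ell$.
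\end{lemma}

\begin{proof}
Call the two walks $y$ and $z$, and let $t$ be independent and uniform on $\{0,\dots,k\}$. Reweight the law of $(y,z,t)$ by the factor $\I[y_t=z_0]/\pi_{z_0}$, which has mean one. The new law of $(y,z)$ has density
\[
F=\frac1{k+1}\sum_{t=0}^k\frac{\I[y_t=z_0]}{\pi_{z_0}}
\]
with respect to the old one. Given $z$, each summand has mean $1$ and variance at most $Cn$. By \eqref{mix}, summands at distance $j\geq1$ have covariance $O(\rho^j)$. Hence $\IE(F-1)^2\leq Cn/(k+1)$.

Under the new law, insert $z$ into $y$ at time $t$. The resulting walk $y'$ has length $k+\ell$, has the same ends as $y$, and its counts are the total counts. The map $(y,z,t)\mapsto(y',t)$ is a bijection from the triples with $y_t=z_0$ to the couples with $y'_t=y'_{t+\ell}$. It follows that the law of $y'$ has density
\[
F'=\frac1{(k+1)\tau_\ell}\sum_{t=0}^k\xi_t,\qquad\text{where }\xi_t=\frac{\I[Y_t=Y_{t+\ell}]}{\pi_{Y_t}},
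\]
with respect to the law of $(Y_0,\dots,Y_{k+\ell})$. We have $\IE\xi_t=\tau_\ell$ and $\IE\xi_t^2\leq Cn$. For $s<t$, we claim that
\[
|\Cov(\xi_s,\xi_t)|\leq C\rho^j,\qquad\text{where }j=\min\{t-s,|t-s-\ell|\}.
\]
If $t-s>\ell$, then $\IE[\xi_t\mid Y_0,\dots,Y_{s+\ell}]=\tau_\ell(1+O(\rho^j))$ by \eqref{mix}. If $t-s=\ell$, this conditional expectation is at most $C$, and $j=0$. If $t-s<\ell$, the times $s<t<s+\ell<t+\ell$ have gaps at least $j\geq1$. The states at these times then have density $1+O(\rho^j)$ with respect to $\pi^{\otimes4}$. So $\IE\xi_s\xi_t=1+O(\rho^j)$, and also $\tau_\ell^2=1+O(\rho^j)$. This proves the claim.

Summing the covariances gives $\IE(F'-1)^2\leq Cn/(k+1)$. The distance in the lemma is at most $\frac12\IE|F-1|+\frac12\IE|F'-1|$.
\end{proof}

We can now combine the three lemmas.

\begin{proof}[Proof of Theorem~\ref{mt1}]
We may assume that $N$ is large. Let $\nu=\sum_\ell\nu_\ell$ be the number of closed walks in Lemma~\ref{pairing}, and absorb them one at a time using Lemma~\ref{splice}. The open walk only gets longer, so the total error is at most
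\begin{equation}\label{cost}
C\sqrt n\;\IE\bigl[\nu\,(N-L+1)^{-1/2}\bigm|L\leq N\bigr],
\end{equation}
where $\IP$ and $\IE$ refer to the independent Poisson variables. Since $\IE L=\frac12\sum_{\ell\leq N}\tau_\ell\leq N/2+C$, we have $\IP[L\leq N]\geq1/3$. As $\nu$ is Poisson with mean $O(\log N)$, it follows that $\IE[\nu^3\mid L\leq N]\leq C\log^3N$. For $1\leq k\leq N$, the compound Poisson recursion gives
\[
k\,\IP[L=k]=\frac12\sum_{\ell=1}^k\tau_\ell\,\IP[L=k-\ell]\leq C .
\]
Using this for $k\geq N/2$, we obtain $\IE[(N-L+1)^{-3/4}\mid L\leq N]\leq CN^{-3/4}$. By H\"older's inequality, \eqref{cost} is at most $C\sqrt{n/N}\log N$. Lemma~\ref{markov} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{mt2}}\label{pmt2}

\noindent We assume (K) and (N), take $n$ large, and put
\[
d=N/n,\qquad \beta=N^2/n^3=d^2/n,\qquad m=\lceil n\log^2n\rceil .
\]
A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$. An event has \emph{overwhelming probability} if its complement has negligible probability. For a proper pair $e=\{i,j\}$, let $\mu_e=2Np_{ij}$, which is of order $d/n$. Define
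\[
\beta_i=\sum_{e\in\partial i}\mu_e^2,\qquad b_i=\exp(-\beta_i).
\]
By Assumption (K), $\beta_i=4\beta h(x)+O(\beta n^{-\gamma})$ for $x\in J_i$. If $\beta=O(\log n)$, then $\beta h$ varies by $O(1)$ on intervals of length $\log^{-2}n$. Consequently,
\begin{equation}\label{bi}
\sum_ib_i^2=(1+o(1))\sigma_n^2
\quad\text{and}\quad
\max_ib_i=O\Bigl(\frac{\sigma_n\log n}{\sqrt n}\Bigr)
\qquad\text{if }\beta=O(\log n).
\end{equation}

Write $\IQ_w$ and $\IE_w$ for probability and expectation under $\IQ$ given $w$, and write $q$ for the law of $e_1$ under $\IQ_w$. We call $w$ \emph{regular} if $|w_i/u_i-1|\leq d^{-1/3}$ for all $i$. For regular $w$ we have $r_i\leq C/n$ and
\begin{equation}\label{reg}
c/n^2\leq q_e\leq C/n^2\ \text{ for all }e,\qquad
Nq_e=\mu_e\bigl(1+O(d^{-1/3})\bigr)\ \text{ for proper }e .
\end{equation}
All estimates below are uniform over regular $w$.

By Theorem~\ref{mt1}, we have to understand the effect of conditioning on $\cE$. We first show that it hardly affects $w$. We then compute the Fourier coefficients of the erased pairs, and use them to prove the upper and the lower bound.

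\subsection{Conditioning on parity}

\begin{lemma}\label{uniform}
Let $w$ be regular and $m\leq k\leq N$. Under $\IQ_w$, the product of $\chi(e_t)$ over any $k$ given indices $t\geq1$ takes each value in $\Sigma$ with probability $2^{1-n}(1+\delta)$, where $\delta$ is uniformly negligible. Consequently, $2^{n-1}\IQ_w[\cE]-1$ is negligible, and conditioning on $\cE$ changes the law of $(e_1,\dots,e_{N-m})$ by a negligible amount in total variation.
\end{lemma}

\begin{proof}
The entries of $S$ are all of the same order. So for every $w$, regular or not, and every $A$,
\begin{equation}\label{noncut}
1-q(\partial A)\geq c\,\frac{(\sum_{i\in A}w_i)^2+(\sum_{i\notin A}w_i)^2}{(\sum_iw_i)^2}\geq\frac c2 .
\end{equation}
For regular $w$ and $A\in\cA$, we also have $q(\partial A)\geq c|A|/n$. Hence $|1-2q(\partial A)|\leq\exp(-c|A|/n)$. The terms with $A\neq\emptyset$ in the sum in \eqref{fourier} therefore contribute at most $\sum_{j\geq1}n^j\exp(-cj\log^2n)$, which is negligible. The other claims follow by conditioning on $e_0,\dots,e_{N-m}$ and applying the first claim to the last $m$ pairs.
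\end{proof}

\begin{lemma}\label{weights}
The laws of $w$ under $\IQ$ and under $\IQ[\,\cdot\mid\cE]$ are at total variation distance $o(1)$. Under both, $w$ is regular with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $V_i=\#\{0\leq t\leq N:Y_t=i\}$ and $\varphi(j)=\sum_{k\geq0}((P^k)_{ji}-\pi_i)$. By \eqref{mix}, $\varphi(j)=\I[j=i]+O(1/n)$, and
\[
V_i-(N+1)\pi_i=\varphi(Y_0)-P\varphi(Y_N)+\sum_{t=1}^N\bigl(\varphi(Y_t)-P\varphi(Y_{t-1})\bigr).
\]
The sum is a martingale with bounded increments and predictable variation $O(d)$. By \eqref{freedman}, $V_i=N\pi_i+O(d^{3/5})$ for all $i$ with overwhelming probability. By Lemma~\ref{markov} and Theorem~\ref{mt1}, the same estimate holds for all $D_i/2$ with probability $1-o(1)$ under $\IQ[\,\cdot\mid\cE]$.

By \eqref{joint}, given the list of vertices, $(w_i^2)_i$ has the law of $(g_i/\sum_jg_j)_i$, where the $g_i$ are independent gamma variables with shapes $(D_i+1)/2$. Chernoff's bound gives $g_i=N\pi_i+O(d^{3/5})$, and so $w_i=u_i(1+O(d^{-2/5}))$, for all $i$ with probability $1-o(1)$. Thus $\IQ[w\text{ regular}\mid\cE]\to1$.

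By \eqref{fourier},
\[
H(w):=2^{n-1}\IQ_w[\cE]=\sum_{A\in\cA}\bigl(1-2r(A)\bigr)^2\bigl(1-2q(\partial A)\bigr)^N ,
\]
where $r(A)=\sum_{i\in A}r_i$. By \eqref{noncut}, every term is at least $-(1-c)^N$. So $H(w)\geq1-2^n(1-c)^N=1-o(1)$ for all $w$. For regular $w$, Lemma~\ref{uniform} gives $H(w)=1+o(1)$. Conditioning on $\cE$ multiplies the density of $w$ by $H/\int H\,d\IQ$, whence
\[
1-o(1)=\IQ[w\text{ regular}\mid\cE]=(1+o(1))\frac{\IQ[w\text{ regular}]}{\int H\,d\IQ}.
\]
The numerator is at most $1$ and the denominator is at least $1-o(1)$. Both therefore tend to $1$, and the lemma follows.
\end{proof}

\subsection{The erased pairs}

\noindent Fix a regular $w$ and $M\in\{N-m,N\}$. Let $R_t$ be the set consisting of all diagonal pairs and of $e_1,\dots,e_{t-1}$. The set $\cI=\{1\leq t\leq M:e_t\in R_t\}$ records the draws that add nothing to the graph. Let $\cR=\sigma(R_1,\dots,R_{M+1})$. This $\sigma$-field determines $\cI$ and all $e_t$ with $t\in[M]\setminus\cI$. Given $\cR$, the pairs $e_t$, $t\in\cI$, are independent, and $e_t$ has law $q(\,\cdot\mid R_t)$. Therefore
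\begin{equation}\label{psi}
\psi(A):=\IE_w\Bigl[\prod_{t\in\cI}\chi_A(e_t)\Bigm|\cR\Bigr]=\prod_{t\in\cI}\bigl(1-2\theta_t(A)\bigr),
\qquad\theta_t(A)=\frac{q(R_t\cap\partial A)}{q(R_t)} .
\end{equation}

\begin{lemma}\label{coeff}
There is $c_1=c_1(\kappa,\eps)>0$ such that the following hold with overwhelming $\IQ_w$-probability.
\begin{enumerate}
\item[(a)] The graph of $e_1,\dots,e_M$ has minimum degree at least $c_1d$.
\item[(b)] $|\psi(A)|\leq\exp(-c_1\beta|A|)$ for all $A\in\cA$.
\item[(c)] If $\beta=O(\log n)$, then $\psi(A)=b_A\exp(O(|A|/\log n))$ for all $A$ with $|A|\leq n/\log^4n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega_t=\I[e_t\in R_t]/q(R_t)$. Given the earlier draws, $\omega_t$ has mean $1$. Since $R_t$ contains the diagonal pairs, both $\omega_t$ and its conditional variance are at most $Cn$. By \eqref{freedman}, with overwhelming probability,
\begin{equation}\label{omega}
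\Bigl|\sum_{s<t\leq M}\omega_t-(M-s)\Bigr|\leq Nd^{-1/3}\qquad\text{for all }0\leq s\leq M .
\end{equation}

Let $M'=\lfloor M/2\rfloor$, and let $F$ be a set of proper pairs. As long as less than half of $F$ has been drawn, each draw gives a new element of $F$ with probability at least $c|F|/n^2$. Chernoff's bound and $N\leq n^2/\eps$ show that $|R_{M'+1}\cap F|\geq cN|F|/n^2$, except with probability $\exp(-cN|F|/n^2)$. Apply this to $F=\partial A$ and to the set of proper pairs inside $[n]\setminus A$, and take a union bound. With overwhelming probability, for all non-empty $A\in\cA$,
\[
|R_{M'+1}\cap\partial A|\geq cd|A|,\qquad|R_{M'+1}\setminus\partial A|\geq cN .
\]
The first inequality gives (a). Together with \eqref{omega}, it also gives
\[
\sum_{t\in\cI,\,t>M'}\theta_t(A)=\sum_{M'<t\leq M}\omega_t\,q(R_t\cap\partial A)\geq c\beta|A| .
\]
Since $|R_t|\leq2N$, the second inequality gives $1-\theta_t(A)\geq c$ for $t>M'$. Now (b) follows from $|1-2\theta|\leq\exp(-2\theta(1-\theta))$.

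For (c), note that $d\leq n^{1/2+o(1)}$, so that $d/n\leq d^{-1/3}$. Given the past, a draw lies in $\partial i$ with probability $O(1/n)$, in $R_t$ with probability $O(d/n)=o(1)$, and inside $A$ with probability $O(|A|^2/n^2)$. By Chernoff's bound and a union bound, the following hold with overwhelming probability for all $i$, all $t\leq M+1$ and all $A$ with $|A|\leq n/\log^4n$:
\begin{gather}
|R_t\cap\partial i|\leq C(t/n+\log^2n),\qquad|R_t|\geq c(n+t),\label{ch1}\\
\#\{1\leq s\leq M:e_s\subseteq A\}\leq d|A|/\log^2n .\label{ch2}
\end{gather}
Let $t_e$ be the first time at which $e$ is drawn. For every set $F$ of proper pairs, \eqref{omega} gives
\begin{equation}\label{parts}
\sum_{t\in\cI}\frac{q(R_t\cap F)}{q(R_t)}
=\sum_{e\in F\cap R_{M+1}}q_e\sum_{t_e<t\leq M}\omega_t
=\sum_{e\in F\cap R_{M+1}}q_e\bigl(M-t_e+O(Nd^{-1/3})\bigr).
\end{equation}
Take $F=\partial i$. By \eqref{ch1}, the error terms add up to $O(\beta d^{-1/3})$. The main term equals
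\[
\sum_{t=1}^M(M-t)\,q_{e_t}\,\I[e_t\in\partial i\setminus R_t].
\]
Its summands are $O(d/n)$, and each is non-zero with conditional probability $O(1/n)$. After compensation, both the increments and the predictable variation are thus at most $n^{-1/3}$. By \eqref{freedman}, with overwhelming probability the main term is within $1/\log n$ of its compensator. By \eqref{reg} and \eqref{ch1}, the compensator is
\[
\sum_{t=1}^M(M-t)\sum_{e\in\partial i\setminus R_t}q_e^2=\tfrac12\beta_i\bigl(1+O(d^{-1/3})\bigr).
\]
Hence $\sum_{t\in\cI}\theta_t(\{i\})=\beta_i/2+O(1/\log n)$ for all $i$.

Next, let $F$ be the set of proper pairs inside $A$. By \eqref{ch2}, the sum \eqref{parts} is $O(\beta|A|/\log^2n)$. Since $\theta_t(A)=\sum_{i\in A}\theta_t(\{i\})-2q(R_t\cap F)/q(R_t)$, we obtain
\[
\sum_{t\in\cI}\theta_t(A)=\frac12\sum_{i\in A}\beta_i+O\Bigl(\frac{|A|}{\log n}\Bigr).
\]
Finally, \eqref{ch1} gives $\theta_t(A)\leq C|A|n^{-1}\log^2n\leq C/\log^2n$. Thus $\sum_{t\in\cI}\theta_t(A)^2=O(|A|/\log n)$, and (c) follows by taking logarithms in \eqref{psi}.
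\end{proof}

Fix $C_0$ so large that $c_1C_0\geq1$ and $4C_0\min h\geq1$. If $\beta>C_0\log n$, then $\sigma_n^2\leq1/n$. By passing to subsequences, it is enough to prove Theorem~\ref{mt2} when
\[
\sigma_n\to\sigma\in[0,\infty],
\]
and either $\beta>C_0\log n$ for all $n$ or $\beta\leq C_0\log n$ for all $n$. We assume this for the rest of the section. The next lemma gives the upper bound.

\begin{lemma}\label{upper}
For regular $w$,
\[
\dtv\bigl(\IQ_w[G\in\cdot\mid\cE],\IQ_w[G\in\cdot\,]\bigr)\leq2\Phi(\sigma/2)-1+o(1).
\]
\end{lemma}

\begin{proof}
We may assume $\sigma<\infty$. Take $M=N-m$, and let $\mathcal{G}$ be generated by $\cR$ and $e_0,e_{M+1},\dots,e_N$. Both $G$ and $U=\prod_{t\in\{0,\dots,N\}\setminus\cI}\chi(e_t)$ are $\mathcal{G}$-measurable, and $\cE$ is the event that $\prod_{t\in\cI}\chi(e_t)=U$. By \eqref{fourier},
\[
\IQ_w[\cE\mid\mathcal{G}]=2^{1-n}f(U),\qquad\text{where }f(s)=\sum_{A\in\cA}\psi(A)s_A\geq0 .
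\]
By Lemma~\ref{uniform}, the conditioned measure has density $(1+o(1))f(U)$ on $\mathcal{G}$. The function $f$ is $\cR$-measurable. Given $\cR$, the vector $U$ is uniform up to a factor $1+o(1)$, by Lemma~\ref{uniform} applied to the last $m$ draws. The distance in question is therefore at most
\begin{equation}\label{tvf}
\IE_w\bigl\langle(1-f)_+\bigr\rangle+o(1).
\end{equation}
As $0\leq(1-f)_+\leq1$, we may restrict to the event of Lemma~\ref{coeff}. If $\beta>C_0\log n$, part (b) gives $\langle(f-1)^2\rangle\leq\sum_{k\geq1}n^kn^{-2k}\to0$, and we are done.

Suppose that $\beta\leq C_0\log n$. Since $\sigma_n^2\geq n\exp(-C\beta)$ is bounded, we also have $\beta\geq c\log n$. On $\Sigma$, define
\[
f_0(s)=\prod_{i=1}^n(1+b_is_i)=\sum_{A\in\cA}(b_A+b_{[n]\setminus A})s_A .
\]
Let $v=\sum_ib_i^2$, which is bounded by \eqref{bi}, and let $k_0=n/\log^4n$. Note that $\sum_{|A|=k}b_A^2\leq v^k/k!$. Using part (c) for $|A|\leq k_0$ and part (b) for larger sets,
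\[
\langle(f-f_0)^2\rangle\leq C\sum_{k\leq k_0}\bigl(\mathrm{e}^{Ck/\log n}-1\bigr)^2\frac{v^k}{k!}
+C\sum_{k>k_0}\Bigl(\frac{v^k}{k!}+\binom nk\mathrm{e}^{-2c_1\beta k}\Bigr).
\]
The first sum tends to zero by dominated convergence. So does the second, because $\binom nk\leq(\mathrm{e}\log^4n)^k$ for $k>k_0$. We may thus replace $f$ by $f_0$ in \eqref{tvf}.

Under the uniform law on $\Sigma$, the signs $s_1,\dots,s_{n-1}$ are independent and symmetric. Since $\max_ib_i\to0$, we have $\log f_0=\sum_{i<n}b_is_i-v/2+o(1)$. This converges in law to $\sigma\zeta-\sigma^2/2$, with $\zeta$ standard normal. Hence
\[
\langle(1-f_0)_+\rangle\to\IE\bigl(1-\mathrm{e}^{\sigma\zeta-\sigma^2/2}\bigr)_+=2\Phi(\sigma/2)-1 .\qedhere
\]
\end{proof}

\subsection{A test against all exchangeable models}

\noindent For the lower bound we may assume $\sigma>0$. Then $\beta\leq C_0\log n$, so that $d\leq n^{1/2+o(1)}$. For a graph $G$ on $[n]$, define
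\[
T(G)=\sum_{i=1}^nb_i\chi_i(G),\qquad
Z(G)=N+\frac12\sum_{e\text{ proper}}\mu_e^2-\sum_{e\in G}(1+\mu_e),
\]
and let
\[
\cT=\Bigl\{G:\ T(G)>\sigma_n^2/2,\quad Z(G)\leq d^{3/2},\quad\min_i\deg_G(i)\geq d^{3/4}\Bigr\}.
\]
The statistic $T$ detects the surplus of even degrees. An exchangeable model could imitate this surplus by making some neighbourhoods almost deterministic, and the other two conditions rule that out.

In the next two lemmas, $q$ is an arbitrary deterministic distribution on pairs, and $\IP_q$ refers to $N$ independent draws from it. A pair is \emph{light} if $Nq_e\leq1$ and \emph{heavy} otherwise. We call $Nq_e$ its \emph{mass}.

\begin{lemma}\label{signs}
For each pair $e$, let $f_e:\{0,1,\dots\}\to\{-1,1\}$ satisfy $f_e(0)=1$. Let $\Lambda_\pm$ be the total mass of the light pairs with $f_e(1)=\pm1$. Then
\[
\Bigl|\IE_q\prod_ef_e(K_e)\Bigr|\leq C\sqrt N\exp\bigl(-c\min\{\Lambda_+,\Lambda_-\}\bigr).
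\]
\end{lemma}

\begin{proof}
The counts are independent Poisson variables $K'_e$ with means $Nq_e$, conditioned to have sum $N$. This event has probability at least $c/\sqrt N$. By Fourier inversion, the left-hand side is at most
\[
C\sqrt N\sup_{|z|=1}\prod_e\bigl|\IE f_e(K'_e)z^{K'_e}\bigr| .
\]
Every factor is at most $1$. Given $z$, choose $\eta\in\{-1,1\}$ with $\eta\operatorname{Re}z\leq0$. For a light pair of mass $\lambda$ with $f_e(1)=\eta$, the factor is at most
\[
\mathrm{e}^{-\lambda}|1+\eta\lambda z|+1-\mathrm{e}^{-\lambda}(1+\lambda)
\leq1-\mathrm{e}^{-\lambda}\bigl(1+\lambda-\sqrt{1+\lambda^2}\bigr)\leq1-\frac{\lambda}{2\mathrm{e}} .\qedhere
\]
\end{proof}

\begin{lemma}\label{null}
We have $\sup_q\IP_q[G\in\cT]\leq1-\Phi(\sigma/2)+o(1)$.
\end{lemma}

\begin{proof}
For proper $e$, let $x_e=\IP_q[e\in G]=1-(1-q_e)^N$. Completing the square gives
\begin{equation}\label{meanZ}
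\IE_qZ=\sum_{e\text{ diagonal}}Nq_e+\sum_{e\text{ proper}}\bigl(Nq_e-x_e-\tfrac12x_e^2\bigr)+\frac12\sum_{e\text{ proper}}(x_e-\mu_e)^2 .
\end{equation}
The series $Nq_e=N(1-(1-x_e)^{1/N})=x_e+\frac12(1-1/N)x_e^2+\cdots$ has non-negative terms, and $\sum_ex_e^2\leq N$. Hence
\begin{equation}\label{rigid}
\sum_{e\text{ proper}}(x_e-\mu_e)^2\leq2\IE_qZ+1 .
\end{equation}
Next let $f=\sum_{e\in G}(1+\mu_e)$, and let $f_t$ be one plus the value of $f$ with the $t$-th draw left out. Then $f-f_t=\mu_{e_t}$ if $e_t$ is proper and is drawn only once, and $f-f_t=-1$ otherwise. The second case occurs for at most $2(N-|G|)$ indices. Moreover, $N-|G|\leq Z+N\max_e\mu_e\leq Z+Cd^2$. The Efron--Stein inequality yields
\begin{equation}\label{varZ}
\Var_qZ\leq2\IE_qZ+Cd^2 .
\end{equation}

If $\IE_qZ>2d^{3/2}$, then \eqref{varZ} and Chebyshev's inequality give $\IP_q[Z\leq d^{3/2}]\leq C/d$. So we may assume that $\IE_qZ\leq2d^{3/2}$. A heavy proper pair has $x_e\geq1-1/\mathrm{e}$, while $\mu_e=o(1)$. By \eqref{rigid}, there are $O(d^{3/2})$ such pairs. Call a vertex \emph{bad} if it lies in more than $d^{3/4}/2$ of them, and \emph{good} otherwise. There are $O(d^{3/4})\leq n^{3/8+o(1)}$ bad vertices, so \eqref{bi} gives
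\begin{equation}\label{bad}
\sum_{i\text{ bad}}b_i=o(\sigma_n).
\end{equation}

Suppose that, for some good $i$, the light pairs in $\partial i$ have total mass less than $\sqrt d$. Markov's inequality then gives $\IP_q[\deg_G(i)\geq d^{3/4}]\leq2d^{-1/4}$. So we may also assume that this mass is at least $\sqrt d$ for every good $i$.

Let $A$ be a non-empty set of at most $k$ good vertices, with $k$ fixed. Apply Lemma~\ref{signs} to $\chi_A(G)=\prod_{e\in\partial A}(-1)^{\I[K_e>0]}$. The pairs at one vertex of $A$ show that $\Lambda_-\geq\sqrt d-k$. The pairs at one good vertex outside $A$ show that $\Lambda_+\geq\sqrt d-k$. Hence $\IE_q\chi_A(G)$ is negligible.

Each moment of $\sigma_n^{-1}\sum_{i\text{ good}}b_i\chi_i(G)$ thus differs negligibly from its value for independent symmetric signs. By \eqref{bi} and \eqref{bad}, these values converge to the standard normal moments. Using \eqref{bad} once more, $T/\sigma_n$ is asymptotically standard normal along any sequence of distributions $q$ that we have not excluded. Therefore $\IP_q[T>\sigma_n^2/2]\to1-\Phi(\sigma/2)$.
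\end{proof}

The last lemma evaluates the same test on the conditioned model.

\begin{lemma}\label{alt}
For regular $w$, we have $\IQ_w[G\in\cT\mid\cE]=\Phi(\sigma/2)+o(1)$.
\end{lemma}

\begin{proof}
The condition on the minimum degree holds with conditional probability $1-o(1)$, by Lemma~\ref{uniform} and Lemma~\ref{coeff}(a) with $M=N-m$.

Let $F=g(e_0)\prod_ef_e(K_e)$, where $|g|\leq1$, the $f_e$ are as in Lemma~\ref{signs}, and $f_e(1)=1$ for all but at most two pairs. We claim that
\begin{equation}\label{invisible}
\IE_w[F\mid\cE]-\IE_wF\quad\text{is negligible, uniformly in }F .
\end{equation}
Indeed, $2^{n-1}\IE_w[F\,\I_\cE]=\sum_{A\in\cA}\IE_w[F\chi_A(e_0)\chi_A(K)]$, and $e_0$ is independent of $K$ under $\IQ_w$. By \eqref{reg}, all pairs are light. For $A\neq\emptyset$, Lemma~\ref{signs} applies to $\chi_A(K)\prod_ef_e(K_e)$ with $\Lambda_\pm\geq cd|A|-2$. These terms add up to at most $C\sqrt N\sum_{k\geq1}n^k\mathrm{e}^{-cdk}$. Together with Lemma~\ref{uniform}, this proves \eqref{invisible}.

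Consider $Z$. By \eqref{reg}, $x_e=\mu_e(1+O(d^{-1/3}))$. Also $Nq_e-x_e-x_e^2/2=O(x_e^3+x_e^2/N)$. So \eqref{meanZ} and \eqref{varZ} give
\[
\IE_wZ=O(d+d^3/n+d^{4/3})=O(d^{4/3}),\qquad\Var_wZ=O(d^2).
\]
Now $Z$ is an affine function of the signs $(-1)^{\I[K_e>0]}$, with polynomially bounded coefficients. By \eqref{invisible}, conditioning on $\cE$ changes its first two moments negligibly. Chebyshev's inequality gives $\IQ_w[Z\leq d^{3/2}\mid\cE]\to1$.

It remains to consider $T$. Take $M=N$. On $\cE$,
\[
\chi_A(G)=\chi_A(e_0)\prod_{e\in\partial A}(-1)^{(K_e-1)_+}=\chi_A(e_0)\prod_{t\in\cI}\chi_A(e_t),
\]
and the middle expression is of the form allowed in \eqref{invisible}. Up to a negligible error, $\IE_w[\chi_A(G)\mid\cE]$ therefore equals $(1-2r(A))^2\,\IE_w\psi(A)$. Since $b_i\geq n^{-C}$, Lemma~\ref{coeff}(c) shows that, for each fixed $k$,
\begin{equation}\label{mom}
\IE_w[\chi_A(G)\mid\cE]=(1+o(1))\,b_A\qquad\text{uniformly over }|A|\leq k .
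\end{equation}
Let $T'=\sum_ib_i\eta_i$, where the $\eta_i$ are independent signs with $\IE\eta_i=b_i$. All terms in the expansion of $\IE(T')^k$ are positive, so \eqref{mom} gives $\IE_w[T^k\mid\cE]=(1+o(1))\IE(T')^k$. The variable $T'$ has mean $\sum_ib_i^2$ and variance $\sum_ib_i^2(1-b_i^2)$.

If $\sigma=\infty$, the first two moments show that $T/\sigma_n^2\to1$ in conditional probability. If $\sigma<\infty$, then $\max_ib_i\to0$. By Lindeberg's theorem and Hoeffding's inequality, $T'$ converges with all moments to the normal law with mean $\sigma^2$ and variance $\sigma^2$. The method of moments gives the same limit for $T$. In both cases, $\IQ_w[T>\sigma_n^2/2\mid\cE]\to\Phi(\sigma/2)$.
\end{proof}

The theorem now follows by putting the two bounds together.

\begin{proof}[Proof of Theorem~\ref{mt2}]
By Theorem~\ref{mt1}, $\law(G_n)$ is within $o(1)$ of $\IQ[G\in\cdot\mid\cE]$. Lemmas~\ref{weights} and~\ref{upper} give
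\[
\Delta_n\leq\dtv\bigl(\law(G_n),\law(G_n^*)\bigr)\leq2\Phi(\sigma/2)-1+o(1).
\]
This settles the case $\sigma=0$. If $\sigma>0$, Lemmas~\ref{weights} and~\ref{alt} give $\IP[G_n\in\cT]\to\Phi(\sigma/2)$. Every law in $\mathfrak{X}_{n,N}$ is a mixture of the laws $\IP_q[G\in\cdot\,]$. By Lemma~\ref{null}, it gives $\cT$ probability at most $1-\Phi(\sigma/2)+o(1)$, uniformly over the mixture. Hence $\Delta_n\geq2\Phi(\sigma/2)-1-o(1)$.
\end{proof}

\section{Discussion}

\noindent We end with a consequence for incomplete samples and with some questions.

\paragraph{Missing referrals.} Below the threshold, the evidence of the chain is fragile. It disappears when a vanishing fraction of the referrals is lost, even if the multiplicities of the remaining ones are recorded.

\begin{proposition}
Assume (K) and (N), and let $m=\lceil n\log^2n\rceil$. Delete $m$ of the $N$ pairs $\{B_{t-1},B_t\}$, chosen uniformly at random. The counts of the remaining pairs are at total variation distance $o(1)$ from the counts of $e_1,\dots,e_{N-m}$ under $\IQ$.
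\end{proposition}

\begin{proof}
Under $\IQ[\,\cdot\mid\cE]$, the law of $(e_1,\dots,e_N)$ is invariant under permutations, so deleting $m$ random pairs has the same effect on the counts as deleting the last $m$. The claim now follows from Theorem~\ref{mt1} and Lemmas~\ref{uniform} and~\ref{weights}.
\end{proof}

\paragraph{The role of the graphon.} The threshold depends on $\kappa$ only through $\min h$, and not through the spectral gap of the chain. The bins that reveal the chain for longest are those at which repeated referrals are rarest.

\paragraph{Open problems.}
\begin{enumerate}
\item[(1)] Assumption (K) is stronger than the one under which \citet{Athreya2017} prove convergence in the cut-metric. Its main use is in Lemma~\ref{markov}. For a rough graphon, the position of a participant inside a bin links the incoming referral to the outgoing one. Can this keep $\Delta_n$ away from zero for $\alpha>1/2$?
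\item[(2)] Let $\kappa\equiv1$. For which $N$ is $G_n$, given its degree sequence, close in total variation to a uniformly chosen graph with those degrees?
\item[(3)] If the number of recruits per participant is random, the sample is a tree and the parity constraint is lost. Is the clumped graph then asymptotically edge-exchangeable for all $\alpha>0$?
\end{enumerate}

\end{document}
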